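\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\mb{\mathbf}
\def\mc{\mathcal}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Braess's Paradox in Markov-switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding an edge to a fixed undirected network never makes noisy consensus worse. We ask whether this remains true on a Markov switching graph (MSG). We consider continuous-time dynamics on connected, undirected, unweighted topologies, with independent noise of equal intensity at all agents, and answer the question for every irreducible switching chain. Over networks of all sizes, the supremum of the factor by which added edges increase the steady-state error equals the sector constant of the chain. This holds for both consensus and leader-follower tracking. In particular, adding edges is always safe if and only if the chain is reversible. The worst factor for $n$ topologies is $1/\sin^2(\pi/n)$, which is $4/3$ for three. The mean-square rate of consensus behaves differently: added edges never reduce it under a reversible chain, but under any other chain they can reduce it by an arbitrarily large factor.
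\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to improve a group of interacting agents is to give them more links. For a fixed undirected network running a noisy consensus protocol, this cannot backfire. The steady-state error is proportional to a sum of effective resistances~\cite{young}, and by Rayleigh's monotonicity law these do not increase when an edge is added~\cite{doyle,lindmark}. The error in tracking a reference signal through leaders~\cite{fitch} and the rate of consensus are monotone as well. Braess's paradox, in which a new road slows traffic~\cite{braess,motter}, does not occur in this setting.

In this paper, we ask whether the paradox can occur when the network switches among undirected topologies according to a Markov chain, and how severe it can be. The switching is exogenous, the added edges are undirected, and each topology taken alone can only improve.

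Cen, Srivastava, and Leonard~\cite{cen} derived the steady-state error of consensus and tracking on Markov switching graphs (MSGs), and used it to extend resistance-based robustness and centrality indices to MSGs. Their simulations suggest that it pays to spend more time in the better connected of two topologies. All of their numerical examples use reversible switching chains. We show that reversibility is exactly the condition under which their system error is monotone in the edges of every network.

The closest earlier results come from the potential theory of non-reversible Markov chains. Bal\'azs and Folly~\cite{balazs} gave a non-reversible electrical network in which Rayleigh's law fails, compared it to Braess's paradox, and asked what could replace the law. Gaudilli\`ere and Landim~\cite[Lemmas 2.5 and 2.6]{gaudilliere} showed that the capacities of a chain and of its symmetrization differ by at most the sector constant. Our upper bound on the error adapts their comparison to second moments. The main work here is the converse: for \emph{every} switching chain, the bound is approached by adding edges to undirected, unweighted, connected graphs. Edge changes have also been studied for periodically switched oscillators, where their effect depends on a window of stable couplings~\cite{jeter}. The dynamics considered here are stable for all the networks that we compare.

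Our contributions are threefold. All of them concern continuous-time dynamics with independent noise of equal intensity, and all suprema are over networks of arbitrary size. First, we show that the worst-case factor by which added edges increase the system error is the sector constant $\sigma(\Gamma)$ of the switching generator $\Gamma$ (Theorem~\ref{thm:error}). Second, we show that added edges can reduce the mean-square rate of consensus by an unbounded factor whenever $\Gamma$ is not reversible (Theorem~\ref{thm:rate}). In both results it suffices to add edges to one prescribed topology. Third, we give a closed form for three topologies and a simple extremal example shaped like a Wheatstone bridge.

Two ideas are borrowed from other fields. The construction for Theorem~\ref{thm:error} imitates geometric magnetoresistance, in which short-circuiting the Hall voltage of a conductor raises its resistance~\cite{popovic}. The construction for Theorem~\ref{thm:rate} builds on the fact that a non-reversible drift can greatly enlarge the spectral gap of a Gaussian diffusion~\cite{hwang,lelievre}.

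Section~\ref{sec:problem} states the problem and recalls the second-moment dynamics. Section~\ref{sec:groups} introduces the networks used in our lower bounds. Sections~\ref{sec:error} and~\ref{sec:rate} treat the system error and the rate of consensus. Section~\ref{sec:three} specializes to three topologies, and Section~\ref{sec:conclusion} concludes. Two longer proofs are given in the appendices.

\subsection{Notation}

We write $\mathbb I$ for an identity matrix, $\mb 1$ for a vector of ones, and $\mb e_v$ for a standard basis vector. The Euclidean and Frobenius norms are both written $|\cdot|$, and $\|\cdot\|$ is the operator norm. Functions on a finite set are identified with vectors. The letters $c$ and $C$, without subscripts, denote positive constants that do not depend on the parameter being sent to a limit.

\section{Edge addition in two coordination problems under Markov switching graphs}\label{sec:problem}

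In this section, we define the two performance measures and the constant that governs their response to added edges.

\subsection{Problem Statement}

Let $\mathbb G=(G_1,\dots,G_n)$, $n\ge2$, be a list of graphs on the same $m$ agents, with Laplacians $L_1,\dots,L_n$. The active topology $r(t)\in S=\{1,\dots,n\}$ follows a continuous-time Markov chain with generator $\Gamma$ and transition rates $q_{ij}$, $i\ne j$. As in~\cite{cen}, we make two standing assumptions.

\begin{assumption}\label{as:chain}
The chain is irreducible. Its stationary probabilities are denoted $\pi_i$.
\end{assumption}
\begin{assumption}\label{as:graphs}
Each $G_i$ is connected, undirected, and unweighted.
\end{assumption}

The agents evolve according to
\begin{equation}\label{eq:dyn}
d\mb x(t)=-M_{r(t)}\mb x(t)\,dt+d\mb W(t),
\end{equation}
where $\mb W$ is a standard Wiener process independent of the chain. In the \emph{consensus} problem, $M_i=L_i$ and $\mathbb V=\mathbb I-\frac1m\mb 1\mb 1^\top$. In the \emph{tracking} problem, $M_i=L_i+K$ and $\mathbb V=\mathbb I$, where $K$ is diagonal with entry $\kappa>0$ at each member of a nonempty set of leaders and zero elsewhere. In both cases $M_i$ commutes with $\mathbb V$ and is positive definite on its range. The \emph{system error} is
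\[
\Err(\mathbb G)=\lim_{t\to\infty}\mathbb E\,|\mathbb V\mb x(t)|^2 .
\]
The \emph{rate} $\lambda(\mathbb G)$ is the exponential decay rate of $\mathbb E|\mathbb V\mb x(t)|^2$ in the absence of noise, for the worst initial condition.

We write $\mathbb G'\supseteq\mathbb G$ if $G_i'$ contains every edge of $G_i$ for each $i$. The agents, the leaders, and the chain are the same in both networks. Our question is how large $\Err(\mathbb G')/\Err(\mathbb G)$ and $\lambda(\mathbb G)/\lambda(\mathbb G')$ can be.

\subsection{Sector constant of the switching chain}

For $f,g:S\to\mathbb R$, let $\ip fg_\pi=\sum_i\pi_if_ig_i$. Let $H=-\Gamma$, so that
\[
(Hf)_i=\sum_{j\ne i}q_{ij}(f_i-f_j),\qquad
\mc D(f):=\ip f{Hf}_\pi=\tfrac12\sum_{i\ne j}\pi_iq_{ij}(f_i-f_j)^2 .
\]
Stationarity gives $\ip{\mb 1}{Hf}_\pi=0$. The \emph{sector constant} of the chain is
\begin{equation}\label{eq:sigma}
\sigma(\Gamma)=\max_{f,g\text{ nonconstant}}\frac{\ip g{Hf}_\pi^2}{\mc D(f)\,\mc D(g)} .
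\end{equation}
It does not change when all rates are multiplied by a common factor.

To compute it, split $H=H_s+H_a$ into its symmetric and antisymmetric parts with respect to $\ip\cdot\cdot_\pi$. On functions of mean zero, set $\Theta=H_s^{-1/2}H_aH_s^{-1/2}$ and $\tau=\|\Theta\|$. Since $\Theta$ is antisymmetric,
\[
\sigma(\Gamma)=\|\mathbb I+\Theta\|^2=1+\tau^2 .
\]
Hence $\sigma(\Gamma)=1$ if and only if the chain is reversible, that is, $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i\ne j$. If $\tau>0$, there are orthonormal $\hat a,\hat b$ with $\Theta\hat b=\tau\hat a$ and $\Theta\hat a=-\tau\hat b$. The functions $a=H_s^{-1/2}\hat a$ and $b=H_s^{-1/2}\hat b$ then satisfy
\begin{equation}\label{eq:pair}
\mc D(a)=\mc D(b)=1,\qquad \ip a{Hb}_\pi=\tau=-\ip b{Ha}_\pi .
\end{equation}

\subsection{Second-moment dynamics}

Consider tuples $X=(X_1,\dots,X_n)$ of symmetric $m\times m$ matrices, with inner product $\ip XY=\sum_i\pi_i\tr(X_iY_i)$ and norm $|X|$. A single matrix is identified with a constant tuple. Define
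\[
(TX)_i=M_iX_i+X_iM_i+(HX)_i ,
\]
where $H$ acts on each matrix entry as a function of $i$. The operator $T$ and its adjoint $T^*$ preserve the space $\mc H$ of tuples with $X_i=\mathbb VX_i\mathbb V$. On $\mc H$, the expression
\begin{equation}\label{eq:energy}
\|X\|_T^2:=\ip X{TX}=2\sum_i\pi_i\tr(X_iM_iX_i)+\tfrac12\sum_{i\ne j}\pi_iq_{ij}|X_i-X_j|^2
\end{equation}
defines a norm, the \emph{energy norm}.

Let $X_i(t)$ be the expectation of $\mathbb V\mb x\mb x^\top\mathbb V$ on the event $r(t)=i$, divided by $\pi_i$. For a stationary chain, the standard moment equation~\cite[Proposition 1]{cen} reads $\dot X=-T^*X+\mathbb V$. Therefore
\begin{equation}\label{eq:E}
\Err(\mathbb G)=\ip{\mathbb V}X=\|X\|_T^2,\qquad\text{where } X\in\mc H\text{ solves } T^*X=\mathbb V,
\end{equation}
and $\lambda(\mathbb G)$ is the smallest real part of an eigenvalue of $T^*$ on $\mc H$.

The semigroup $e^{-tT^*}$ propagates second moments, so it preserves the cone of positive semidefinite tuples in $\mc H$. When a semigroup preserves a proper cone, the spectral abscissa of its generator is an eigenvalue~\cite{schneider}. Thus $\lambda(\mathbb G)$ is itself an eigenvalue, and $1/\lambda(\mathbb G)$ is the spectral radius of $(T^*)^{-1}$.

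\section{Networks of groups and messengers}\label{sec:groups}

Our examples consist of large cliques, called groups, and a few messengers that move among them. In topology $i$, a messenger with \emph{itinerary} $p:S\to V$ is adjacent to all members of group $p(i)$. It quickly adopts their value and carries it to the next group it visits. On the slow time scale of the groups, this produces a directed coupling, although every edge is undirected. In this section, we reduce the analysis of such MSGs to that of a single matrix.

\subsection{Reduction to a static network}

A \emph{group network} consists of a finite set $V$ with $|V|\ge2$, masses $\mu_v>0$, weights $c_p\ge0$ on itineraries, and weights $w_{vv'}\ge0$ on unordered pairs, called \emph{links}. We require that the links of positive weight connect $V$. For $\psi,u:V\to\mathbb R$, define
\begin{equation}\label{eq:B}
\mc B(\psi,u)=\psi^\top Bu=\sum_pc_p\ip{\psi\circ p}{H(u\circ p)}_\pi+\sum_{\{v,v'\}}w_{vv'}(\psi(v)-\psi(v'))(u(v)-u(v')) .
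\end{equation}
Then $B\mb 1=B^\top\mb 1=0$, and $\mc B(u,u)>0$ unless $u$ is constant.

Let $\mu=\operatorname{diag}(\mu_v)$. For consensus, let $\mc W=(\mu^{1/2}\mb 1)^\perp$. For tracking, fix a group $o$ of leaders and let $\mc W=\mb e_o^\perp$. With $P$ the orthogonal projector onto $\mc W$, the matrix
\[
A=P\mu^{-1/2}B\mu^{-1/2}P
\]
has positive definite symmetric part on $\mc W$. Let $\Sigma=P\Sigma P\succeq0$ solve $A^\top\Sigma+\Sigma A=P$. The \emph{reduced error} and \emph{reduced rate} are
\[
\mathsf e=\tr\Sigma,\qquad \mathsf g=2\min\{\operatorname{Re}\alpha:\alpha\text{ is an eigenvalue of }A\text{ on }\mc W\}.
\]
Primes denote the same quantities for a second network.

\begin{lemma}\label{lem:realize}
Suppose that two group networks differ only in their link weights, with $w'\ge w$. Fix $i_0\in S$ and $\varepsilon>0$, and for tracking fix $\kappa>0$. Then there are MSGs $\mathbb G\subseteq\mathbb G'$ satisfying Assumption~\ref{as:graphs}, which differ by at most $\varepsilon m$ edges, all in topology $i_0$, such that
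\[
\left|\frac{\Err(\mathbb G')}{\Err(\mathbb G)}-\frac{\mathsf e'}{\mathsf e}\right|<\varepsilon,
\qquad
\left|\frac{\lambda(\mathbb G)}{\lambda(\mathbb G')}-\frac{\mathsf g}{\mathsf g'}\right|<\varepsilon .
\]
\end{lemma}
\begin{proof}
See \ref{ap:realize}.
\end{proof}

\subsection{Two dominant groups}

Fix distinct groups $s$ and $o$. There is a unique \emph{potential} $u$ with $u(s)=1$, $u(o)=0$, and $(Bu)(v)=0$ for all other $v$. Define the \emph{conductance} $\mc C=\mc B(u,u)>0$. Since $\mb 1^\top B=0$, we have $Bu=\mc C(\mb e_s-\mb e_o)$.

\begin{lemma}\label{lem:terminals}
Let $\mu_s=\mu_o=1$ and $\mu_v=\eta$ for all other $v$. As $\eta\to0$, the reduced error tends to $1/(4\mc C)$ for consensus and to $1/(2\mc C)$ for tracking.
\end{lemma}
\begin{proof}
For consensus, set $\mb z=(\mb e_s-\mb e_o)/\sqrt2$, $\zeta=\sqrt2P\mu^{1/2}(u-\frac12\mb 1)$, and $\gamma=2\mc C$. For tracking, set $\mb z=\mb e_s$, $\zeta=\mu^{1/2}u$, and $\gamma=\mc C$. In both cases $\mb z,\zeta\in\mc W$, $A\zeta=\gamma\mb z$, and $\zeta\to\mb z$. Evaluating the Lyapunov equation at $\zeta$ and taking its trace give
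\begin{equation}\label{eq:lyap}
2\gamma\,\mb z^\top\Sigma\zeta=|\zeta|^2,\qquad 2\tr(A\Sigma)=|V|-1 .
\end{equation}

For $\xi\in\mc W$, the function $f=\mu^{-1/2}\xi$ has a zero or changes sign. By connectivity, $\max_vf(v)^2\le C\mc B(f,f)=C\xi^\top A\xi$. For consensus we also have $f(s)+f(o)=-\eta\sum_{v\ne s,o}f(v)$. In both problems it follows that
\[
|\xi|^2\le C\,\xi^\top A\xi,\qquad |\xi|^2-(\mb z^\top\xi)^2\le C\eta\,\xi^\top A\xi .
\]
Apply these bounds to the eigenvectors of $\Sigma$ and use the second identity in~\eqref{eq:lyap}. We obtain $\tr\Sigma=O(1)$ and $\tr\Sigma-\mb z^\top\Sigma\mb z=O(\eta)$. The first identity now gives $\tr\Sigma\to1/(2\gamma)$.
\end{proof}

To increase the system error, it therefore suffices to find a group network whose conductance falls when links are added.

\section{Effect of added edges on the system error}\label{sec:error}

In this section, we construct a strip whose conductance falls when it is closed into a cylinder, and we show that no network does worse.

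\subsection{Closing a strip into a cylinder}

Fix nonconstant $a,b:S\to\mathbb Z$, and let $\mb d_i=(a_i,b_i)$ and $\rho=\max_i\max(|a_i|,|b_i|)$. For a large integer $k$, put $\ell=k^4$, $h=k^2$, and
\[
\mc R=\{1,\dots,\ell\}\times\{1,\dots,h\},\qquad
\mc R_0=\{1+\rho,\dots,\ell-\rho\}\times\{1+\rho,\dots,h-\rho\}.
\]
The \emph{strip} has groups $V=\mc R\cup\{s,o\}$. For each $z\in\mc R_0$, it has an itinerary $p_z(i)=z+\mb d_i$ of weight one. Links of weight $1/k$ join nearest neighbors in $\mc R$, join $o$ to each site of the first column, and join $s$ to each site of the last column. The \emph{cylinder} has, in addition, a link of weight $1/k$ between $(x,1)$ and $(x,h)$ for every $x$. Let $\mc C_k$ and $\mc C_k'$ be the conductances of the strip and the cylinder.

\begin{lemma}\label{lem:strip}
We have
\begin{equation}\label{eq:ratio}
\lim_{k\to\infty}\frac{\mc C_k}{\mc C_k'}=1-\frac{\ip a{Hb}_\pi\ip b{Ha}_\pi}{\mc D(a)\mc D(b)} .
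\end{equation}
\end{lemma}
\begin{proof}
We treat the two networks together. Let $\theta=-\ip b{Ha}_\pi/\mc D(b)$ for the strip and $\theta=0$ for the cylinder, and let $g=a+\theta b$. For the strip, $\ip b{Hg}_\pi=0$, and so
\[
\mc D(g)=\ip a{Hg}_\pi=\mc D(a)-\frac{\ip a{Hb}_\pi\ip b{Ha}_\pi}{\mc D(b)} .
\]
For the cylinder, $\mc D(g)=\mc D(a)>0$. It thus suffices to show that, in each network, $k^2$ times the conductance tends to $\mc D(g)$.

Write $\|\psi\|_{\mc B}=\mc B(\psi,\psi)^{1/2}$, which is a seminorm. Consider the trial potential
\[
u_0(x,y)=x+\theta y,\qquad u_0(o)=0,\qquad u_0(s)=\ell .
\]
Each $u_0\circ p_z$ equals $g$ plus a constant. The links contribute $O((\ell h+h^3)/k)=O(k^5)$ to $\|u_0\|_{\mc B}^2$. The additional links of the cylinder contribute nothing, because there $\theta=0$. Hence
\begin{equation}\label{eq:trial}
\|u_0\|_{\mc B}^2=k^6\mc D(g)+O(k^5).
\end{equation}

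We claim that every $\psi$ with $\psi(s)=\psi(o)=0$ satisfies
\begin{equation}\label{eq:residual}
|\mc B(\psi,u_0)|\le Ck^{5/2}\|\psi\|_{\mc B}.
\end{equation}
The link part of $\mc B(\psi,u_0)$ obeys this bound by the Cauchy--Schwarz inequality. Since $\sum_i\pi_i(Hg)_i=0$, the itinerary part equals
\begin{equation}\label{eq:boundary}
\sum_i\pi_i(Hg)_i\Big(\sum_{z\in\mc R_0+\mb d_i}\psi(z)-\sum_{z\in\mc R_0}\psi(z)\Big).
\end{equation}
In a column $x$ with $2\rho<x\le\ell-2\rho$, the difference of the two sums involves $|b_i|$ sites near the top, counted with the sign of $b_i$, and $|b_i|$ sites near the bottom, counted with the opposite sign. Replace $\psi$ at these sites by $\psi(x,h)$ and $\psi(x,1)$, respectively. In the other $4\rho$ columns, replace $\psi$ by zero, its value at the nearby terminal.

Each replacement error is a sum of $O(1)$ increments of $\psi$ along links. In total, $O(\ell+h)$ links are used, each $O(1)$ times. As the links have weight $1/k$, the total error is at most $C\sqrt{k(\ell+h)}\,\|\psi\|_{\mc B}\le Ck^{5/2}\|\psi\|_{\mc B}$. What remains of~\eqref{eq:boundary} is
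\[
\ip b{Hg}_\pi\sum_{2\rho<x\le\ell-2\rho}\big(\psi(x,h)-\psi(x,1)\big).
\]
For the strip, the prefactor is zero. For the cylinder, the summands are increments along the additional links, so the sum has absolute value at most $\sqrt{k\ell}\,\|\psi\|_{\mc B}$. This proves~\eqref{eq:residual}.

Finally, let $u$ be the true potential and take $\psi=u_0-\ell u$. This function vanishes at $s$ and $o$, so $\mc B(\psi,u)=0$ and $\|\psi\|_{\mc B}^2=\mc B(\psi,u_0)$. By~\eqref{eq:residual}, $\|\psi\|_{\mc B}=O(k^{5/2})$. The triangle inequality and~\eqref{eq:trial} give $k^4\|u\|_{\mc B}=k^3\sqrt{\mc D(g)}+O(k^{5/2})$, as required.
\end{proof}

The mechanism is a Hall effect. Under irreversible switching, a gradient along the strip drives a current across it. The open edges of the strip block this current and build up a transverse gradient, of slope $\theta$, which in turn drives extra current along the strip. The added links short-circuit the transverse gradient, and the extra current is lost.

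\subsection{The worst-case increase in error}

\begin{theorem}\label{thm:error}
Fix a generator $\Gamma$ satisfying Assumption~\ref{as:chain}. For the consensus problem, and for the tracking problem with any fixed $\kappa>0$,
\[
\sup\frac{\Err(\mathbb G')}{\Err(\mathbb G)}=\sigma(\Gamma).
\]
The supremum is over all $m$, all $\mathbb G\subseteq\mathbb G'$ satisfying Assumption~\ref{as:graphs}, and, for tracking, all nonempty leader sets. For any $i_0\in S$ and $\varepsilon>0$, the supremum is unchanged if at most $\varepsilon m$ edges may be added, all of them to topology $i_0$.
\end{theorem}
\begin{proof}
Write $\sigma=\sigma(\Gamma)$. The map $(X_i)\mapsto(M_iX_i+X_iM_i)$ is self-adjoint and positive semidefinite, and~\eqref{eq:sigma} applies to $H$ on each matrix entry. Summing with the Cauchy--Schwarz inequality and using $\sigma\ge1$ gives
\[
\ip X{TY}\le\sqrt\sigma\,\|X\|_T\|Y\|_T .
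\]
Let $X$ and $X'$ be the solutions in~\eqref{eq:E} for $\mathbb G$ and $\mathbb G'$. Since $M_i'\succeq M_i$, formula~\eqref{eq:energy} gives $\|X'\|_T\le\|X'\|_{T'}$. Therefore
\[
\Err(\mathbb G')=\ip{\mathbb V}{X'}=\ip X{TX'}\le\sqrt\sigma\,\|X\|_T\|X'\|_{T'}=\sqrt{\sigma\,\Err(\mathbb G)\,\Err(\mathbb G')},
\]
which is the upper bound.

If $\sigma=1$, the bound is attained by $\mathbb G'=\mathbb G$. Otherwise, the right side of~\eqref{eq:ratio} equals $1+\tau^2=\sigma$ at the pair~\eqref{eq:pair}. This expression is continuous in $(a,b)$ and invariant under scaling, so integer-valued pairs bring it arbitrarily close to $\sigma$. Fix such a pair. Take $k$ large in Lemma~\ref{lem:strip}, and then $\eta$ small in Lemma~\ref{lem:terminals}. The strip and the cylinder then have $\mathsf e'/\mathsf e$ arbitrarily close to $\sigma$. Lemma~\ref{lem:realize} turns them into the required MSGs.
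\end{proof}

\begin{corollary}\label{cor:n}
Under Assumptions~\ref{as:chain} and~\ref{as:graphs}, the following hold for both problems:
\begin{enumerate}
\item if $\Gamma$ is reversible, adding edges never increases the system error;
\item if $\Gamma$ is not reversible, there is an MSG whose system error increases when one edge is added to one topology;
\item with $n$ topologies, $\Err(\mathbb G')\le\Err(\mathbb G)/\sin^2(\pi/n)$, and this constant is best possible when the topologies are visited in a fixed cyclic order, whatever the holding rates.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement is the case $\sigma=1$. For the second, take an example with ratio greater than one and add its edges one at a time.

The third follows from a known bound on $\tau$; see~\cite{ohga}, where a refinement in terms of cycle affinities is also proved. We recall the argument. The flux $\pi_iq_{ij}$ is a circulation, hence a nonnegative combination of directed cycles of lengths $k\le n$. On such a cycle, the form $\sum_tg_t(f_t-f_{t+1})$ is circulant, with eigenvalues $1-\omega$ for $\omega^k=1$. Its sector constant is
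\[
\max_{\omega\ne1}\frac{|1-\omega|^2}{(1-\operatorname{Re}\omega)^2}=\frac1{\sin^2(\pi/k)} .
\]
Summing over cycles with the Cauchy--Schwarz inequality gives $\sigma\le1/\sin^2(\pi/n)$. Equality holds for a single cycle of length $n$.
\end{proof}

\begin{remark}
Let $\Err_s$ be the system error under the reversible generator $-H_s$. This replacement does not change the energy norm, so the proof of the upper bound also gives
\[
\Err(\mathbb G)\le\Err_s(\mathbb G)\le\sigma(\Gamma)\,\Err(\mathbb G).
\]
Thus $\Err_s$ is a design objective that is monotone in the edges and approximates the true error within the factor $\sigma(\Gamma)$. By Theorem~\ref{thm:error}, no monotone objective achieves a smaller factor on all networks.
\end{remark}

\section{Effect of added edges on the rate of consensus}\label{sec:rate}

Theorem~\ref{thm:error} shows that the error is nearly monotone when the chain is nearly reversible. The rate of consensus has no such stability.

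\begin{theorem}\label{thm:rate}
Fix a generator $\Gamma$ satisfying Assumption~\ref{as:chain}. For the consensus problem,
\[
\sup\frac{\lambda(\mathbb G)}{\lambda(\mathbb G')}=
\begin{cases}1,&\Gamma\text{ reversible},\\ \infty,&\text{otherwise},\end{cases}
\]
where the supremum is over all $m$ and all $\mathbb G\subseteq\mathbb G'$ satisfying Assumption~\ref{as:graphs}. It is unchanged if at most $\varepsilon m$ edges may be added, all to one prescribed topology, for any fixed $\varepsilon>0$.
\end{theorem}
\begin{proof}
If $\Gamma$ is reversible, then $T$ and $T'$ are self-adjoint and $T'\succeq T$. Hence $\lambda(\mathbb G')\ge\lambda(\mathbb G)$, with equality for $\mathbb G'=\mathbb G$. If $\Gamma$ is not reversible, \ref{ap:rate} constructs group networks that differ only by $w'\ge w$ and have $\mathsf g/\mathsf g'$ arbitrarily large. Lemma~\ref{lem:realize} completes the proof.
\end{proof}

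The two theorems differ because the error is a quadratic form in $T^{-1}$, which the sector condition controls, while the rate is an eigenvalue of a non-normal operator. In our construction, messengers move disagreement out of a slowly decaying direction and into faster ones. The added edges suppress this transfer.

\section{Analysis of the Three-Topology MSG}\label{sec:three}

Every two-state chain is reversible, so the paradox needs at least three topologies. For $n=3$, let $\phi_{ij}=\frac12(\pi_iq_{ij}+\pi_jq_{ji})$, and let $J=\pi_1q_{12}-\pi_2q_{21}$ be the net flux around the cycle. The form $\ip g{Hf}_\pi$ ignores constants, so we may set $f_3=g_3=0$. It then becomes a $2\times2$ matrix. Its antisymmetric part has entries $\pm J/2$, and its symmetric part has determinant $\phi_{12}\phi_{23}+\phi_{23}\phi_{13}+\phi_{13}\phi_{12}$. Therefore
\[
\sigma(\Gamma)=1+\frac{J^2}{4(\phi_{12}\phi_{23}+\phi_{23}\phi_{13}+\phi_{13}\phi_{12})}\le\frac43 .
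\]
The three-topology example in~\cite{cen} has no direct transitions between $G_1$ and $G_3$. There $J=0$, and added edges are safe.

For the cycle $1\to2\to3\to1$ with unit rates, four groups suffice to approach $4/3$. Take $V=\{s,o,v_1,v_2\}$ and two itineraries of weight one,
\[
p_1=(s,o,v_1),\qquad p_2=(o,s,v_2).
\]
Join $v_1$ and $v_2$ by a bridge of weight $w$. The other links, needed only for connectivity, are given weights that tend to zero. In this limit, symmetry gives $u(v_1)=(1+y)/2$ and $u(v_2)=(1-y)/2$ for some $y$. The equation at $v_1$ is
\[
\tfrac13\big(u(v_1)-1\big)+w\big(u(v_1)-u(v_2)\big)=0,
\]
so $y=1/(1+6w)$. The conductance is
\[
\mc C(w)=(Bu)(s)=\tfrac13\big(2-u(v_2)\big)=\frac12+\frac1{6(1+6w)} .
\]
It decreases from $2/3$ to $1/2$ as the bridge is strengthened. By Lemmas~\ref{lem:realize} and~\ref{lem:terminals}, the system error of the corresponding MSGs grows by a factor arbitrarily close to $4/3$.

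The effect is easy to trace. Without the bridge, the first messenger brings the value of $o$ to $v_1$, which settles at that value, and then delivers it undiluted to $s$. The second messenger does the same in the opposite direction. With a strong bridge, $v_1$ and $v_2$ average their values, and each of these two deliveries carries only half of the disagreement. The constant $4/3$ is also the worst Braess ratio for traffic with affine latencies~\cite{roughgarden}, though the mechanism there is different.

\section{Conclusion and Future Work}\label{sec:conclusion}

We determined how much added edges can increase the steady-state error of consensus and tracking on undirected MSGs, for continuous-time dynamics with independent noise of equal intensity. The answer is the sector constant of the switching chain, which depends on the order in which topologies are visited and not on the overall speed of switching. We also showed that any irreversibility allows added edges to slow consensus by an unbounded factor.

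Our extremal networks are large and contain dense groups. We have not determined the worst case for a given number of agents or a given maximum degree, nor the worst effect of a single edge. Individual node errors, unequal noise intensities, and the discrete-time protocol of~\cite{cen} are also not covered by our results.

\setcounter{section}{0}
\renewcommand\thesection{Appendix \Roman{section}}

\section{Proof of Lemma~\ref{lem:realize}}\label{ap:realize}

The quantities $\mathsf e$ and $\mathsf g$ are continuous in the weights. Their ratios do not change when all weights of both networks are multiplied by a common factor. We may therefore assume that all $c_p$, $w_{vv'}$, and $(w'_{vv'}-w_{vv'})/\pi_{i_0}$ are integers.

\paragraph{Construction.}
For a large integer $N$, let group $v$ be a clique $Q_v$ of $N_v=\lceil\mu_vN\rceil$ agents. For tracking, the leaders are the members of $Q_o$. Add the following messengers:
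\begin{itemize}
\item for each itinerary $p$, $c_p$ messengers with that itinerary;
\item for each unit of $w_{vv'}$, two messengers with constant itineraries $v$ and $v'$, joined by an edge in every topology;
\item for each unit of $(w'_{vv'}-w_{vv'})/\pi_{i_0}$, two more such messengers, joined by an edge in $G'_{i_0}$ only.
\end{itemize}
In topology $i$, a messenger $\nu$ with itinerary $p_\nu$ is adjacent to all of $Q_{p_\nu(i)}$. All the graphs are connected and have bounded diameter. The set $\mc J$ of messengers and the number of added edges do not depend on $N$. It suffices to prove that
\begin{equation}\label{eq:limits}
\Err(\mathbb G)/N\to\mathsf e,\qquad N\lambda(\mathbb G)\to\mathsf g,
\end{equation}
and likewise for $\mathbb G'$. The argument is the same for both.

\paragraph{Removing the modes inside groups.}
Let $U$ be the space of vectors that are constant on each $Q_v$. A vector supported on $Q_v$ with zero sum is an eigenvector of every $M_i$, with eigenvalue at least $N_v$. Hence $T$ is block diagonal with respect to the $(U,U)$, $(U,U^\perp)$, and $(U^\perp,U^\perp)$ blocks of the matrices $X_i$. On the last two blocks, $\|X\|_T^2\ge cN|X|^2$. Since $|\mathbb V|^2=O(N)$, these blocks contribute $O(1)$ to $\Err$. The inverse of $T^*$ on them has norm $O(1/N)$. They do not affect~\eqref{eq:limits}, and we restrict attention to $U$.

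Use orthonormal coordinates $(\xi,y)\in\mathbb R^V\oplus\mathbb R^{\mc J}$ on $U$, where $\xi_v/\sqrt{N_v}$ is the value on $Q_v$. Put $\epsilon=N^{-1/2}$, and define $\Psi_i:\mathbb R^V\to\mathbb R^{\mc J}$ by
\[
(\Psi_i\xi)_\nu=\xi_v\big/\sqrt{N_v/N},\qquad v=p_\nu(i).
\]
Let $\Lambda_i$ be the Laplacian of the edges between messengers in topology $i$. The quadratic form of $M_i$ is
\begin{equation}\label{eq:form}
\sum_{\nu\in\mc J}N_{p_\nu(i)}\,(y-\epsilon\Psi_i\xi)_\nu^2+y^\top\Lambda_iy+\kappa\xi_o^2,
\end{equation}
where the last term is present only for tracking. With $R_i=\Lambda_i\Psi_i+(H\Psi)_i$, comparison with~\eqref{eq:B} shows that
\[
A_N:=\sum_i\pi_i\Psi_i^\top R_i\longrightarrow\mu^{-1/2}B\mu^{-1/2}.
\]
Here constant itineraries contribute nothing to $H\Psi$, and an edge present only in topology $i_0$ counts with weight $\pi_{i_0}$.

\paragraph{A priori bounds.}
Let $T^*X=F$, where $X,F\in\mc H$ are supported on the $(U,U)$ block and $|F|=O(1)$. All estimates below are uniform in such $F$. Because the diameter is bounded, every $\mb x$ in the range of $\mathbb V$ satisfies $\max_jx_j^2\le C\mb x^\top M_i\mb x$. Hence $|X|^2\le CN\|X\|_T^2$. Together with $\|X\|_T^2=\ip FX$, this gives
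\[
|X|=O(N),\qquad\|X\|_T^2=O(N).
\]

Write $X_i^{VV}$, $X_i^{\mc JV}$, $X_i^{\mc J\mc J}$ for the blocks of $X_i$. Let $\bar X=\sum_i\pi_iX_i^{VV}$, and define $\bar F$ in the same way. By~\eqref{eq:energy} and irreducibility, $X_i^{VV}=\bar X+O(\sqrt N)$. By~\eqref{eq:energy} and~\eqref{eq:form}, each column $(\xi,y)$ of $X_i$ satisfies $y=\epsilon\Psi_i\xi+O(1)$. Applying this first to the columns indexed by $V$ and then to those indexed by $\mc J$ yields
\begin{equation}\label{eq:blocks}
X_i^{\mc JV}=\epsilon\Psi_i\bar X+O(1)=O(\sqrt N),\qquad X_i^{\mc J\mc J}=O(1).
\end{equation}
For tracking, each column also has $\xi_o=O(\sqrt N)$. For consensus, each column has $\sum_v\sqrt{N_v}\,\xi_v=-\sum_\nu y_\nu=O(\sqrt N)$. In both cases,
\begin{equation}\label{eq:proj}
\bar X=P\bar XP+o(N).
\end{equation}

\paragraph{The limiting equation.}
Fix a symmetric matrix $Y=PYP$, and set
\[
Z_i=\Phi_iY\Phi_i^\top,\qquad\Phi_i=\begin{bmatrix}\mathbb I\\ \epsilon\Psi_i\end{bmatrix}.
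\]
By~\eqref{eq:form}, the matrix $M_i\Phi_iP$ has zero $V$ block and has $\mc J$ block $\epsilon\Lambda_i\Psi_iP$. Consequently,
\[
(TZ)_i^{VV}=0,\qquad(TZ)_i^{\mc JV}=\epsilon R_iY,\qquad(TZ)_i^{\mc J\mc J}=O(\epsilon^2).
\]
The identity $\ip FZ=\ip X{TZ}$ holds for every tuple $Z$, whether or not it lies in $\mc H$. With~\eqref{eq:blocks}, it becomes
\[
\tr(\bar FY)=\frac2N\tr(\bar XA_NY)+O(\epsilon).
\]
Let $\hat X=P\bar XP/N$. Since $Y$ is arbitrary, \eqref{eq:proj} gives $\mc L\hat X=P\bar FP+o(1)$, where $\mc L\Sigma=A^\top\Sigma+\Sigma A$ acts on symmetric operators on $\mc W$.

Extend $(T^*)^{-1}$ to all tuples of symmetric matrices on $\mathbb R^V\oplus\mathbb R^{\mc J}$ by first replacing $F_i$ with $\mathbb VF_i\mathbb V$. This changes $P\bar FP$ by $o(1)$ and adds only zero eigenvalues. We have shown that, on this space of fixed dimension, $N^{-1}(T^*)^{-1}$ converges to the map that sends $F$ to the constant tuple $\mc L^{-1}(P\bar FP)\oplus0$.

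Taking $F=\mathbb I$ gives $\Err/N\to\tr\mc L^{-1}(P)=\mathsf e$. The eigenvalues of $\mc L$ are the sums $\alpha+\alpha'$ of two eigenvalues of $A$ on $\mc W$. Their smallest modulus is $\mathsf g$, attained with $\alpha'=\bar\alpha$. The limiting map therefore has spectral radius $1/\mathsf g$. Since $1/\lambda$ is the spectral radius of $(T^*)^{-1}$, we conclude that $N\lambda\to\mathsf g$. \qed

\section{Construction for Theorem~\ref{thm:rate}}\label{ap:rate}

Suppose that $\tau>0$, and let $a,b$ satisfy~\eqref{eq:pair}. Given $\delta>0$, we construct two group networks for consensus, differing only by $w'\ge w$, with $\mathsf g/\mathsf g'>1/(6\delta)$.

\paragraph{A non-normal matrix.}
Choose $\gamma\in(0,1)$ with $\tan(\gamma\pi/2)\le\tau$. Let $A_0$ be the $d\times d$ lower triangular Toeplitz matrix whose entries are the Taylor coefficients of $(1-z)^\gamma$. All its eigenvalues equal one. For $\xi\in\mathbb C^d$,
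\[
\xi^*A_0\xi=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm it})^\gamma\Big|\sum_j\xi_je^{\mathrm ijt}\Big|^2dt,
\]
and the argument of $(1-e^{\mathrm it})^\gamma$ has absolute value at most $\gamma\pi/2$. Hence
\[
A_0=\Omega(\mathbb I+\tau\Xi)\Omega,
\]
where $\Omega$ is symmetric positive definite and $\Xi$ is antisymmetric with $\|\Xi\|\le1$. For $\mb z=\mb 1/\sqrt d$, the number $\mb z^\top A_0\mb z$ is a Fej\'er mean of $(1-e^{\mathrm it})^\gamma$ at $t=0$, so it tends to zero as $d\to\infty$. Fix $d$ with $\mb z^\top A_0\mb z\le\delta$.

The matrix $O=(\mathbb I+\Xi^2)^{1/2}+\Xi$ is orthogonal, and $O-O^\top=2\Xi$. Choose an injective function $f:S\to\mathbb R$ with $\mc D(f)=\delta$, and define the $2d\times d$ matrices
\[
D_i=\begin{bmatrix}(a_i\mathbb I+b_iO)\Omega/\sqrt2\\ f_i\mathbb I\end{bmatrix}.
\]
Then $D_i-D_j$ is injective for $i\ne j$, and~\eqref{eq:pair} gives
\begin{equation}\label{eq:DHD}
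\sum_i\pi_iD_i^\top(HD)_i=A_0+\delta\mathbb I .
\end{equation}

\paragraph{A Gaussian itinerary.}
Let $Z\in\mathbb R^d$ and $Z'\in\mathbb R^{2d}$ be independent standard Gaussian vectors. For small $\varepsilon>0$, put
\[
Y_i=(\mathbb I-\varepsilon D_i^\top D_i)^{1/2}Z+\sqrt\varepsilon\,D_i^\top Z' .
\]
Each $Y_i$ is standard Gaussian, and
\[
C_{ij}:=\mathbb E\,Y_iY_j^\top=\mathbb I-\varepsilon A_{ij}+O(\varepsilon^2),\qquad
A_{ij}=\tfrac12(D_i^\top D_i+D_j^\top D_j)-D_i^\top D_j .
\]
For $i\ne j$, the symmetric part of $A_{ij}$ is $\frac12(D_i-D_j)^\top(D_i-D_j)\succ0$. Thus $\|C_{ij}\|\le1-c\varepsilon$ for small $\varepsilon$. By stationarity and~\eqref{eq:DHD},
\[
\sum_{i\ne j}\pi_iq_{ij}A_{ij}=A_0+\delta\mathbb I .
\]

On the mean-zero functions in $L^2$ of the standard Gaussian measure, define a bounded operator $\mc T$ by
\[
\ip\psi{\mc Tu}=\sum_{i\ne j}\pi_iq_{ij}\,\mathbb E\big[\psi(Y_i)(u(Y_i)-u(Y_j))\big].
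\]
We use Mehler's formula~\cite[Chapter 4]{janson}. The Hermite polynomials of degree $k$ are identified with symmetric $k$-tensors, different degrees are orthogonal for the form $\mathbb E[\psi(Y_i)u(Y_j)]$, and in degree $k$ this form is represented by $C_{ij}^{\otimes k}$. Thus, in degree $k\ge1$,
\[
\mc T=\sum_{i\ne j}\pi_iq_{ij}\big(\mathbb I-C_{ij}^{\otimes k}\big).
\]
In particular, $\mc T=q\mathbb I-\mc K$, where $q=\sum_{i\ne j}\pi_iq_{ij}$ and $\mc K$ is compact. The spectrum of $\mc T$ consists of $q$ and the eigenvalues in the individual degrees.

Fix $k_0$ with $qck_0\ge2$. In degrees $k\ge k_0$, all eigenvalues have real part at least $q(1-(1-c\varepsilon)^{k_0})$, which exceeds $\varepsilon$ when $\varepsilon$ is small. In each degree $k<k_0$, the operator $\mc T/\varepsilon$ converges to the Kronecker sum of $k$ copies of $A_0+\delta\mathbb I$, whose only eigenvalue is $k(1+\delta)$. The function $u_*(x)=\mb z^\top x$ has unit norm, and $\ip{u_*}{\mc Tu_*}=\varepsilon(\mb z^\top A_0\mb z+\delta)+O(\varepsilon^2)$. We can therefore fix $\varepsilon$ such that
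\begin{equation}\label{eq:gauss}
\operatorname{Re}\alpha\ge\varepsilon\ \text{ for all }\alpha\text{ in the spectrum of }\mc T,\qquad\ip{u_*}{\mc Tu_*}<3\delta\varepsilon .
\end{equation}

\paragraph{The first group network.}
Choose orthonormal coordinates on $\mathbb R^d$ whose first axis is $\mb z$. Partition each axis into finitely many intervals, and let the groups be the resulting boxes. Give each box its Gaussian measure as its mass, and set
\[
c_p=\Pr\big(Y_i\in p(i)\text{ for all }i\in S\big).
\]
Before links are added, the matrix $A$ of Section~\ref{sec:groups} represents the compression of $\mc T$ to the mean-zero functions that are constant on boxes.

Refine the partition so that the projector $\Pi$ onto these functions converges strongly to the identity. Then $\Pi\mc K\Pi\to\mc K$ in norm, since $\mc K$ is compact, and $\Pi u_*\to u_*$. By~\eqref{eq:gauss} and upper semicontinuity of the spectrum, a sufficiently fine partition has two properties:
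\begin{enumerate}
\item all eigenvalues of $A$ on $\mc W$ have real part greater than $\varepsilon/2$;
\item the Rayleigh quotient of $\Pi u_*$ is less than $3\delta\varepsilon$.
\end{enumerate}
Join all pairs of groups by links whose weight is small enough to preserve both properties. The resulting group network has $\mathsf g>\varepsilon$.

\paragraph{The second group network.}
Increase by $t$ the weight of every link between two boxes that have the same first interval. The new matrix is $A'=A+t\Lambda$ with $\Lambda\succeq0$ symmetric. The kernel $\mc W_0$ of $\Lambda$ in $\mc W$ corresponds to the step functions that depend only on the first coordinate. Let $A_{00}$ be the compression of $A$ to $\mc W_0$. Block inversion gives $(A')^{-1}\to A_{00}^{-1}\oplus0$ on $\mc W$ as $t\to\infty$.

Each pair $(\mb z^\top Y_i,\mb z^\top Y_j)$ is centered Gaussian with equal variances, hence exchangeable. It follows that $A_{00}$ is symmetric. Since $\Pi u_*$ depends only on the first coordinate, the smallest eigenvalue of $A_{00}$ is less than $3\delta\varepsilon$. For large $t$, the matrix $A'$ has an eigenvalue arbitrarily close to it. Hence $\mathsf g'<6\delta\varepsilon$, and $\mathsf g/\mathsf g'>1/(6\delta)$. \qed

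\end{document}
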